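\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\de}{\mathrm d}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert_1}
\newcommand{\ov}[1]{\overline{#1}}

\title[A short proof of the mean-field limit for mixtures of experts]
{A short proof of the mean-field limit for mixtures of classical and
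quantum experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Melchor Hernandez,
Pastorello and De Palma on the mean-field limit of a mixture of $N$ experts
trained by gradient flow. The Picard iteration that constructs the dynamics
preserves a single inequality, and this inequality contains both the
propagation of chaos and the convergence of the empirical measure.
Randomness enters only at initialization, where a greedy matching gives the
rate $N^{-2/d}$ for the squared Wasserstein distance of order $2$. The
constants are explicit, and the proof covers experts given by quantum
circuits.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many models in machine learning, classical or quantum, are assembled from a
large number of similar units, and their training is easier to describe when
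that number is infinite. For quantum neural networks, Ref.~\cite{GDP} treats
a regime in which the parameters barely move and the trained function
becomes a Gaussian process. In the \emph{mean-field} regime, familiar from
classical networks \cite{MMM}, the parameters move by an amount of order one
and their distribution follows a partial differential equation.

Ref.~\cite{MPD} establishes such a limit for a \emph{mixture of experts}
(MoE), that is, an average of $N$ copies of a model $f$ with $d$ periodic
parameters. Given examples $(x_j,y_j)$, the mixture and its loss are
\begin{equation}\label{eq:moe}
F(\Theta,x)\coloneqq\frac1N\sum_{i=1}^N f(\theta^i,x),\qquad
\mathcal L(\Theta)\coloneqq\frac12\sum_{j=1}^n\bigl(F(\Theta,x_j)-y_j\bigr)^2,
\end{equation}
where $\Theta=(\theta^1,\dots,\theta^N)$. The main theorem
\cite[Theorem 3.2]{MPD} says that under gradient flow the experts stay close
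to independent particles, a property called \emph{propagation of chaos}, and
that their empirical measure converges with an explicit rate in the
Wasserstein distance $\W_2$. Fluctuations around the limit are studied in
\cite{MH}.

The proof in \cite{MPD} follows the coupling method \cite{Szn}. It quotes
well-posedness results for the limit equations, applies Gr\"onwall's lemma
twice, and takes the rate from the theorem of Fournier and Guillin
\cite{FG}. The shortest alternatives known to us use the stability of the
dynamics with respect to the initial measure. One combines Dobrushin's
estimate \cite{Dob,Gol1} with \cite{FG}, as in \cite[Section 1.7]{Gol2}; a
further comparison is then needed for the individual trajectories. The other
is Tanaka's fixed-point method \cite{Tan,CDFM}. Its version in
\cite[Theorem 3.1, Corollary 3.2 and Remark 3.5]{CD} is the closest to our
argument. There the flow is first constructed, one Gr\"onwall estimate makes
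it Lipschitz in the starting point, a second makes it Lipschitz in the
initial measure, and the two are joined through an intermediate empirical
measure. The rate is again quoted from \cite{FG}.

\subsection{Our results}
We prove all of \cite[Theorem 3.2]{MPD} from textbook facts alone. In
abridged form, the statement is as follows (Theorems \ref{thm:main} and
\ref{thm:quantum} give the details).

\begin{thm}\label{thm:informal}
Let $d>4$, and let $f$ and its first and second derivatives in $\theta$ be
bounded. Draw the parameters of the $N$ experts independently from any law
$\mu_0$ on the torus $\T^d$, and train them by
$\dot\Theta_t^N=-N\nabla_\Theta\mathcal L(\Theta_t^N)$. Then chaos
propagates on every interval $[0,T]$, and the empirical measure
$\mu_{\Theta_t^N}$ of the experts satisfies
\[
\E\sup_{t\le T}\W_2^2\bigl(\mu_{\Theta_t^N},\mu_t\bigr)\le C\,N^{-2/d}.
\]
Here $C$ does not depend on $N$, and $\mu_t$ is the unique solution of a
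nonlinear continuity equation with initial value $\mu_0$.
\end{thm}

The proof is shorter than the ones above for two reasons. First, there is no
separate stability analysis. If $\Phi^\nu$ denotes the flow generated by the
initial measure $\nu$, we need only
\begin{equation}\label{eq:key}
\nm{\Phi_t^\mu(\theta)-\Phi_t^\nu(\eta)}
\le e^{3Lt}\bigl(\nm{\theta-\eta}+\W_2(\mu,\nu)\bigr),
\end{equation}
where $L$ is a Lipschitz constant of the velocity field. Since the point and
the measure vary together, this inequality reproduces itself under a Picard
step, and so it comes with the construction of the flow. Setting
$\theta=\eta$ gives the propagation of chaos, and integrating against a
coupling gives the convergence of the measures. Second, the theorem of
\cite{FG} is replaced by a direct greedy matching at time zero.

The ingredients have precedents. The flow $\Phi^\nu$ is that of
\cite{Dob,Tan,Gol1}, and carrying a Lipschitz bound along Picard iterates is
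a familiar device for ordinary differential equations. The matching is the
one used for Poisson points in \cite[proof of Theorem 1(ii)]{HPPS} and in
quadtree algorithms (see \cite[Section 2.3]{CW}). It gives a quick proof of
a known dyadic bound, which goes back to \cite{Dud}; compare
\cite[Lemma 5]{FG}, \cite[Proposition 1]{WB} and \cite[Lemma 5]{Fou}.
Uniqueness for the continuity equation is proved by the usual duality
argument, see \cite[Section 8.1]{AGS}. Our contribution is the reduction of
the whole theorem to these three short steps, with \eqref{eq:key} replacing
all the comparison estimates.

Section \ref{sec:prelim} fixes the notation and carries out the three steps
for a general Lipschitz field. Section \ref{sec:main} deduces the main
theorem, Section \ref{sec:quantum} specializes it to quantum circuits, and
Section \ref{sec:concl} closes with some remarks.

\section{Preliminaries and notation}\label{sec:prelim}

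Let $\T^d=\R^d/2\pi\mathbb Z^d$. For $\theta,\eta\in\T^d$, we write
$\nm{\theta-\eta}$ for the least $\ell^1$ distance between their
representatives. Thus
$\nm{(\theta+a)-(\eta+a')}\le\nm{\theta-\eta}+\nm{a-a'}$ for $a,a'\in\R^d$.

We use the Cauchy--Lipschitz theorem in the following form. Let a field
$v_t(\theta)$ on a torus be continuous, and $L$-Lipschitz in $\theta$. Then
exactly one integral curve passes through $\theta$ at time $s$. Its position
at time $t$ is continuous in $(s,t,\theta)$ and $e^{L|t-s|}$-Lipschitz in
$\theta$, and it is $C^1$ in $(s,t,\theta)$ if $D_\theta v$ is continuous.

\subsection{Training data}
The inputs range over a set $\mathcal X$. We fix examples
$(x_1,y_1),\dots,(x_n,y_n)\in\mathcal X\times\R$ and put
$A\coloneqq\max_j|y_j|$.

\subsection{The Wasserstein distance of order 2}
Let $\M(\T^d)$ be the set of Borel probability measures on $\T^d$, let
$\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let
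\[
\W_2^2(\mu,\nu)\coloneqq\inf_{\gamma\in\Gamma(\mu,\nu)}
\int\nm{\theta-\eta}^2\,\de\gamma(\theta,\eta).
\]
Then $\W_2$ is a distance that metrizes weak convergence on $\M(\T^d)$
\cite[Theorem 6.9]{Vil}. We write $X_\#\mu$ for the image of $\mu$ under a
map $X$. Pushing a coupling forward by a pair of Borel maps shows that
\begin{equation}\label{eq:push}
\W_2^2(X_\#\mu,Y_\#\nu)\le\int\nm{X(\theta)-Y(\eta)}^2\,\de\gamma(\theta,\eta)
\qquad\text{for all }\gamma\in\Gamma(\mu,\nu).
\end{equation}
In particular, the diagonal coupling gives
\begin{equation}\label{eq:diag}
\W_2(X_\#\nu,Y_\#\nu)\le\sup_\theta\nm{X(\theta)-Y(\theta)}.
\end{equation}
The next lemma is the only probabilistic estimate that we need.

\begin{lem}\label{lem:match}
Let $d>4$, and let $\nu$ be the empirical measure of $N$ independent samples
from $\mu\in\M(\T^d)$. Then
\[
\E\,\W_2^2(\nu,\mu)\le K_d\,N^{-2/d},\qquad K_d\coloneqq32\,(2\pi d)^2 .
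\]
\end{lem}

\begin{proof}
Let $\Q_k$ be the partition of $[0,2\pi)^d$ into $2^{kd}$ equal half-open
cubes. Each has diameter at most $2^{-k}D$, where $D=2\pi d$. Let
$\ell\ge0$ be the integer with $2^{\ell d}\le N<2^{(\ell+1)d}$.

We build a coupling in rounds $k=\ell,\ell-1,\dots,0$. In round $k$ we match
as much of the remaining mass as possible inside each $Q\in\Q_k$.
Explicitly, if $\nu'$ and $\mu'$ are the unmatched parts of $\nu$ and $\mu$
in $Q$, we add $\nu'\otimes\mu'/\max\{\nu'(Q),\mu'(Q)\}$ to the coupling
(nothing if both vanish). This exhausts one of $\nu'$ and $\mu'$. The
partitions are nested, so no match made so far leaves $Q$, and the two
measures have lost equal masses in $Q$. Hence the mass of $\nu$ left
unmatched after round $k$ is
\[
u_k=\sum_{Q\in\Q_k}\bigl(\nu(Q)-\mu(Q)\bigr)_+
=\frac12\sum_{Q\in\Q_k}|\nu(Q)-\mu(Q)|.
\]
Since $u_0=0$, we do end with a coupling. Round $\ell$ matches mass at most
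$1$, and round $k-1$ matches mass at most $u_k$. Therefore
\begin{equation}\label{eq:dyadic}
\W_2^2(\nu,\mu)\le D^2\Bigl(4^{-\ell}+\sum_{k=1}^{\ell}4^{1-k}u_k\Bigr).
\end{equation}
The variable $\nu(Q)$ has mean $\mu(Q)$ and variance at most $\mu(Q)/N$, so
by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:uk}
2\,\E u_k\le\sum_{Q\in\Q_k}\sqrt{\mu(Q)/N}\le\sqrt{2^{kd}/N}
\le2^{-(\ell-k)d/2}.
\end{equation}
Putting $j=\ell-k$ and using $d\ge5$, we conclude that
\[
\E\,\W_2^2(\nu,\mu)\le D^24^{-\ell}\Bigl(1+2\sum_{j\ge0}2^{-j(d-4)/2}\Bigr)
\le8D^24^{-\ell}\le32D^2N^{-2/d}.\qedhere
\]
\end{proof}

\subsection{Particle systems and propagation of chaos}
Fix $T>0$, and let $b:\T^d\times\M(\T^d)\to\R^d$ satisfy, for some $L>0$,
\begin{equation}\label{eq:lip}
\nm{b(\theta,\mu)-b(\eta,\nu)}\le L\bigl(\nm{\theta-\eta}+\W_2(\mu,\nu)\bigr).
\end{equation}
The field $b$ drives a system of particles
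$\Theta_t^N=(\theta_t^1,\dots,\theta_t^N)$ through
\begin{equation}\label{eq:particles}
\frac{\de\theta_t^i}{\de t}=b\bigl(\theta_t^i,\mu_{\Theta_t^N}\bigr),\qquad
\mu_{\Theta_t^N}\coloneqq\frac1N\sum_{i=1}^N\delta_{\theta_t^i},
\end{equation}
and a curve of measures through the continuity equation
\begin{equation}\label{eq:pde}
\partial_t\mu_t=-\nabla_\theta\cdot\bigl(b(\theta,\mu_t)\,\mu_t\bigr).
\end{equation}
As usual, a (weak) solution of \eqref{eq:pde} is a continuous curve
$(\mu_t)_{t\le T}$ in $\M(\T^d)$ such that, with $v_s=b(\cdot,\mu_s)$,
\begin{equation}\label{eq:weak}
\int\varphi_t\,\de\mu_t-\int\varphi_0\,\de\mu_0
=\int_0^t\!\!\int(\partial_s\varphi_s+v_s\cdot\nabla\varphi_s)\,\de\mu_s\,\de s
\end{equation}
for all $t\le T$ and all $\varphi\in C^1([0,T]\times\T^d)$.

\begin{defn}[cf.\ {\cite[Definition 2.1]{MPD}}]\label{def:chaos}
For random initial data, \emph{pathwise propagation of chaos} with $p=2$
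means that there are independent processes $\ov\theta{}^i$, each with law
$\mu_t$ at time $t$, such that $\ov\theta{}^i_0=\theta_0^i$ and
\[
\frac1N\sum_{i=1}^N\E\sup_{t\le T}\nm{\theta_t^i-\ov\theta{}^i_t}^2
\longrightarrow0\qquad\text{as }N\to\infty .
\]
\end{defn}

The pointwise notion, with the supremum outside the expectation, is weaker.
We solve \eqref{eq:particles} and \eqref{eq:pde} with the same flow.

\begin{thm}\label{thm:flow}
Assume \eqref{eq:lip}. For each $\nu\in\M(\T^d)$, the Picard map
\[
(P_\nu X)_t(\theta)\coloneqq\theta+\int_0^t
b\bigl(X_s(\theta),(X_s)_\#\nu\bigr)\,\de s
\]
has a unique fixed point $\Phi^\nu$ in $C([0,T]\times\T^d;\T^d)$. For all
$\mu,\nu,\theta,\eta$ and $t\le T$,
\begin{align}
\nm{\Phi_t^\mu(\theta)-\Phi_t^\nu(\eta)}
&\le e^{3Lt}\bigl(\nm{\theta-\eta}+\W_2(\mu,\nu)\bigr),\label{eq:points}\\
\W_2\bigl((\Phi_t^\mu)_\#\mu,(\Phi_t^\nu)_\#\nu\bigr)
&\le2e^{3Lt}\,\W_2(\mu,\nu).\label{eq:measures}
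\end{align}
\end{thm}

\begin{proof}
The space is complete for the distance
$\Delta(X,Y)=\sup_{t,\theta}e^{-3Lt}\nm{X_t(\theta)-Y_t(\theta)}$. By
\eqref{eq:lip} and \eqref{eq:diag}, the integrand defining $P_\nu X$ is
continuous in $(s,\theta)$, and it changes by at most $2Le^{3Ls}\Delta(X,Y)$
when $X$ is replaced by $Y$. So $P_\nu$ is a contraction with constant
$2/3$, and its iterates converge uniformly to its unique fixed point.

Put $w=\W_2(\mu,\nu)$, and suppose that a pair $(X,Y)$ satisfies
\begin{equation}\label{eq:inv}
\nm{X_t(\theta)-Y_t(\eta)}\le e^{3Lt}\bigl(\nm{\theta-\eta}+w\bigr)
\qquad\text{for all }t,\theta,\eta.
\end{equation}
Insert this in \eqref{eq:push}, apply Minkowski's inequality and take the
infimum over $\gamma$. The result is
\begin{equation}\label{eq:inv2}
\W_2\bigl((X_t)_\#\mu,(Y_t)_\#\nu\bigr)\le2e^{3Lt}w .
\end{equation}
By \eqref{eq:lip}, \eqref{eq:inv} and \eqref{eq:inv2},
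\begin{align*}
\nm{(P_\mu X)_t(\theta)-(P_\nu Y)_t(\eta)}
&\le\nm{\theta-\eta}+\int_0^tLe^{3Ls}\bigl(\nm{\theta-\eta}+3w\bigr)\,\de s\\
&\le e^{3Lt}\bigl(\nm{\theta-\eta}+w\bigr).
\end{align*}
Thus $(P_\mu X,P_\nu Y)$ satisfies \eqref{eq:inv} too. The pair
$X_t=Y_t=\mathrm{id}$ satisfies \eqref{eq:inv}, hence so do its iterates and
their limit $(\Phi^\mu,\Phi^\nu)$. For the limit, \eqref{eq:inv} and
\eqref{eq:inv2} are \eqref{eq:points} and \eqref{eq:measures}.
\end{proof}

\begin{prop}\label{prop:pde}
Assume \eqref{eq:lip}. For every $\mu_0\in\M(\T^d)$, the curve
$\mu_t\coloneqq(\Phi_t^{\mu_0})_\#\mu_0$ is the unique solution of
\eqref{eq:pde} with initial value $\mu_0$.
\end{prop}

\begin{proof}
By the chain rule, the image of $\mu_0$ under the flow of a field $v$
satisfies \eqref{eq:weak} for that field. Since $\Phi^{\mu_0}$ is the flow
of $b(\cdot,\mu_t)$, the curve $\mu_t$ is a solution.

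Let $\rho_t$ be any solution with $\rho_0=\mu_0$. The field
$v_t=b(\cdot,\rho_t)$ is continuous, and $L$-Lipschitz in $\theta$; let
$X_t$ be its flow from time $0$. It suffices to show that
$\sigma_t\coloneqq\rho_t-(X_t)_\#\mu_0$ vanishes, because then
$X=P_{\mu_0}X$, whence $X=\Phi^{\mu_0}$ and $\rho_t=\mu_t$. The signed
measures $\sigma_t$ satisfy \eqref{eq:weak} for the field $v$, have total
variation at most $2$, and start from $\sigma_0=0$.

Mollify $v$ in $\theta$ to obtain an $L$-Lipschitz field $v^\varepsilon$,
with $D_\theta v^\varepsilon$ continuous and
$\nm{v-v^\varepsilon}\le\varepsilon$ everywhere. Fix $t\le T$ and a
$1$-Lipschitz function $\psi\in C^1(\T^d)$. Let $\varphi_s(\theta)$ be the
value of $\psi$ at the point reached at time $t$ by the integral curve of
$v^\varepsilon$ that passes through $\theta$ at time $s$. Then $\varphi$ is
$C^1$, it is $e^{LT}$-Lipschitz in $\theta$, and $\varphi_t=\psi$. It is
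constant along the integral curves, so
$\partial_s\varphi_s+v_s^\varepsilon\cdot\nabla\varphi_s=0$. Now
\eqref{eq:weak} gives
\[
\Bigl|\int\psi\,\de\sigma_t\Bigr|
=\Bigl|\int_0^t\!\!\int(v_s-v_s^\varepsilon)\cdot\nabla\varphi_s\,
\de\sigma_s\,\de s\Bigr|\le2Te^{LT}\varepsilon .
\]
As $\varepsilon$ and $\psi$ are arbitrary, $\sigma_t=0$.
\end{proof}

\section{Mean-field limit for general experts}\label{sec:main}

We return to the mixture \eqref{eq:moe} and write $f_j=f(\cdot,x_j)$. Since
$F(\Theta_t^N,x_j)=\int f_j\,\de\mu_{\Theta_t^N}$, the gradient flow
$\dot\Theta_t^N=-N\nabla_\Theta\mathcal L(\Theta_t^N)$ is the particle
system \eqref{eq:particles} for the field
\begin{equation}\label{eq:field}
b(\theta,\mu)\coloneqq\sum_{j=1}^n\nabla f_j(\theta)
\Bigl(y_j-\int f_j\,\de\mu\Bigr).
\end{equation}
Our hypothesis is that of \cite{MPD}. The second derivatives need not be
continuous.

\begin{ass}\label{ass}
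For each $x\in\mathcal X$, the function $f(\cdot,x)$ is continuous and
$2\pi$-periodic in every variable. There are $\alpha,\beta>0$ such that
$|f|\le1$, $|\partial_{\theta_k}f|\le\alpha$ and
$|\partial_{\theta_k}\partial_{\theta_l}f|\le\beta$ everywhere, for all
$1\le k,l\le d$.
\end{ass}

For completeness, we include the Lipschitz bound of \cite[Theorem 3.1]{MPD}
with its proof.

\begin{lem}\label{lem:lip}
Under A\ref{ass}, the field \eqref{eq:field} satisfies \eqref{eq:lip} with
$L=nd\max\{\beta(A+1),\alpha^2\}$.
\end{lem}

\begin{proof}
By the mean value theorem, applied one coordinate at a time, $f_j$ is
$\alpha$-Lipschitz and each $\partial_{\theta_k}f_j$ is $\beta$-Lipschitz.
Integrating $f_j(\theta)-f_j(\eta)$ against a coupling gives
$|\int f_j\,\de(\mu-\nu)|\le\alpha\W_2(\mu,\nu)$. So the $j$-th term of
\eqref{eq:field} changes by at most $d\beta(A+1)\nm{\theta-\eta}$ when
$\theta$ is replaced by $\eta$, and by at most $d\alpha^2\W_2(\mu,\nu)$ when
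$\mu$ is replaced by $\nu$.
\end{proof}

\begin{thm}\label{thm:main}
Assume A\ref{ass}, and fix $T>0$ and $d>4$. Let $b$ be the field
\eqref{eq:field}, and let $L>0$ be any constant for which \eqref{eq:lip}
holds, for instance that of Lemma \ref{lem:lip}. Let
$\theta_0^1,\dots,\theta_0^N$ be independent with an arbitrary common law
$\mu_0\in\M(\T^d)$.
\begin{itemize}
\item[(I)] The system \eqref{eq:particles} has a unique solution. It depends
continuously on the initial data, so it is a strong solution.
\item[(II)] Pathwise propagation of chaos holds with $p=2$, for independent
and identically distributed processes $\ov\theta{}^i$ that satisfy
\[
\E\max_{i\le N}\,\sup_{t\le T}\nm{\theta_t^i-\ov\theta{}^i_t}^2
\le K_d\,e^{6LT}N^{-2/d}.
\]
\item[(III)] The equation \eqref{eq:pde} has a unique solution $\mu_t$ with
initial value $\mu_0$, and
\[
\E\sup_{t\le T}\W_2^2\bigl(\mu_{\Theta_t^N},\mu_t\bigr)
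\le4K_d\,e^{6LT}N^{-2/d}.
\]
In particular, $\mu_{\Theta_t^N}\to\mu_t$ weakly, in probability. The
convergence is almost sure if the initial data are the first $N$ terms of a
single i.i.d.\ sequence.
\end{itemize}
\end{thm}

\begin{proof}
Put $\nu=\mu_{\Theta_0^N}$, and define
\[
\theta_t^i\coloneqq\Phi_t^{\nu}(\theta_0^i),\qquad
\ov\theta{}^i_t\coloneqq\Phi_t^{\mu_0}(\theta_0^i),\qquad
\mu_t\coloneqq(\Phi_t^{\mu_0})_\#\mu_0 .
\]
The empirical measure of the $\theta_t^i$ is $(\Phi_t^\nu)_\#\nu$, so the
identity $\Phi^\nu=P_\nu\Phi^\nu$ shows that they solve
\eqref{eq:particles}. The $\W_2$ distance between two empirical measures is
at most the largest distance between corresponding points. Hence
\eqref{eq:particles} is a Lipschitz equation on $(\T^d)^N$, and (I) follows.

The map $\Phi^{\mu_0}$ is deterministic, so the processes $\ov\theta{}^i$
are i.i.d.\ with law $\mu_t$ at time $t$. By Proposition \ref{prop:pde},
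$\mu_t$ is the unique solution of \eqref{eq:pde}. Inequalities
\eqref{eq:points}, with $\theta=\eta=\theta_0^i$, and \eqref{eq:measures}
give, for every realization and all $i\le N$ and $t\le T$,
\[
\nm{\theta_t^i-\ov\theta{}^i_t}\le e^{3LT}\,\W_2(\nu,\mu_0),\qquad
\W_2\bigl(\mu_{\Theta_t^N},\mu_t\bigr)\le2e^{3LT}\,\W_2(\nu,\mu_0).
\]
Squaring and applying Lemma \ref{lem:match}, we obtain the bounds in (II)
and (III). For a single i.i.d.\ sequence, the strong law of large numbers,
applied to a countable dense subset of $C(\T^d)$, gives
$\W_2(\nu,\mu_0)\to0$ almost surely. This proves the last claim.
\end{proof}

The bound in \cite[Theorem 3.2]{MPD} is
$\E\W_2^2(\mu_{\Theta_t^N},\mu_t)\le C_1(N^{-2/d}+N^{-1/2})$ for each
$t\le T$, with $2N^{-2/d}$ in place of the bracket in the journal version.
Both follow from (III) with $C_1=4K_de^{6LT}$, which in the given dimension
depends only on $L$ and $T$.

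\begin{rem}\label{rem:sharp}
The order $d^2N^{-2/d}$ in (III) is optimal. Let $\mu_0$ be uniform. The map
$\Phi_t^{\mu_0}$ is the flow of an $L$-Lipschitz field, so its inverse is
$e^{Lt}$-Lipschitz. Hence $\mu_t$ gives mass at most $(e^{Lt}r/\pi)^d/d!$ to
any ball of radius $r$. For $r=d\,e^{-Lt}N^{-1/d}$, the $N$ balls centered
at the experts have total mass at most $(d/\pi)^d/d!\le1/2$, because
$d^d/d!\le e^{d-1}$. Every coupling moves the remaining mass by at least
$r$, so for every realization
\[
\W_2^2\bigl(\mu_{\Theta_t^N},\mu_t\bigr)\ge\tfrac12\,d^2e^{-2Lt}N^{-2/d}.
\]
The informal statement \cite[Theorem 1.1]{MPD} displays the rate $N^{-2/d}$
for $\E\W_2$. The lower bound shows that a square is missing there, and that
it must be read with $\E\W_2^2$, as in the formal statement
\cite[Theorem 3.2]{MPD}.
\end{rem}

\section{Quantum circuits as experts}\label{sec:quantum}

On the space $(\mathbb C^2)^{\otimes m}$ of $m$ qubits, take unitaries
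$V_0(x),\dots,V_d(x)$ and Hermitian operators
$\mathcal O,\mathcal G_1,\dots,\mathcal G_d$ of norm at most $1$. The
quantum expert of \cite{MPD} is
\begin{equation}\label{eq:quantum}
f(\theta,x)\coloneqq\langle\xi,\mathcal O\xi\rangle,\qquad
\xi\coloneqq V_d(x)e^{-i\theta_d\mathcal G_d/2}\cdots
V_1(x)e^{-i\theta_1\mathcal G_1/2}V_0(x)\,|0^m\rangle .
\end{equation}
For the model to be defined on $\T^d$, the function $f$ must be
$2\pi$-periodic in each $\theta_k$. We assume this, as \cite{MPD} does
implicitly. It holds for Pauli generators, since then
$e^{-i\pi\mathcal G_k}=-I$.

\begin{thm}\label{thm:quantum}
Let $T>0$ and $d>4$. For the experts \eqref{eq:quantum} with i.i.d.\ initial
parameters, all conclusions of Theorem \ref{thm:main} hold with $L=nd(A+1)$.
\end{thm}

\begin{proof}
Each derivative of $\xi$ inserts a factor $-i\mathcal G_k/2$ into a product
of unitaries, so a partial derivative of order $r$ has norm at most
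$2^{-r}$. By the Leibniz rule, a partial derivative of $f$ of order $r$ is a
sum of $2^r$ terms, each of modulus at most $2^{-r}$. Thus A\ref{ass} holds
with $\alpha=\beta=1$, and Lemma \ref{lem:lip} and Theorem \ref{thm:main}
apply.
\end{proof}

\section{Conclusions}\label{sec:concl}

The mean-field limit of a mixture of experts follows from one Picard
iteration and one greedy matching, with a duality argument to identify the
limit. The supremum over time lies inside the expectation, and the constant
is exponential in $T$, where the proof in \cite{MPD} gives a double
exponential. The form of the field enters only through \eqref{eq:lip}, so
the proof applies to every Lipschitz field on the torus.

We end with three comments on the scope of the argument.
\begin{itemize}
\item The condition $d>4$ serves only to sum a geometric series. From
\eqref{eq:dyadic} and the bound $2\,\E u_k\le\sqrt{2^{kd}/N}$ in
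\eqref{eq:uk}, the same proof gives the rate $N^{-1/2}$ for $d\le3$ and
$N^{-1/2}\log(1+N)$ for $d=4$.
\item Ref.~\cite{MPD} asks for a rate that deteriorates less with $d$. By
Remark \ref{rem:sharp}, there is none for the $\W_2$ distance of the
empirical measure. Exponents independent of $d$ are known for other
quantities, such as single trajectories and the loss \cite{Szn,MMM}.
\item Our bounds give no information as $T\to\infty$. Estimates uniform in
time require more than \eqref{eq:lip}; see \cite{GB} for results on shallow
classical networks.
\end{itemize}

\end{document}
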